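# Fair OWA Assignment with Few Distinct Weights: Lower Bounds and a Faster Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Lesca, Minoux and Perny showed that an assignment of $n$ objects to $n$ agents maximizing an ordered weighted average (OWA) with non-increasing weights can be found in time $O(n^{2k+3})$ when the weights take $k$ distinct positive values. We study how far this exponent can be lowered. Let $r\le k$ be the number of positions at which the weights strictly decrease, and suppose that $r\ge 1$ is fixed.

Our main result is unconditional. It concerns exact linear formulations whose constraints may depend on the weights and on the ranking of the utilities, but not on their values. If each of the $r$ largest weight values occurs at least $22r^2$ times, such formulations need $\Omega(n^{\max(2r,\,r+3)})$ inequalities for some ranking, while $n^{2r+2}$ always suffice. For the sum of the $\lambda$ smallest utilities, with $22\le\lambda<n$, the worst-case size is therefore $\Theta(n^4)$.

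We also give an algorithm running in time $O(n^{2r+2})$. For $r\ge2$, we show that time $O(n^{2r-\varepsilon})$ would yield an exponential speed-up over exhaustive search for the satisfiability of branching programs.

**Keywords** Assignment problem · Ordered weighted average · Extended formulations · Lower bounds · Parametric optimization

## 1 Introduction

Ordered weighted averages are a standard way to balance efficiency and equity when indivisible objects are allocated. Optimizing them over one-to-one assignments is NP-hard, but takes polynomial time when the number of distinct weights is fixed [15]. The degree of the known polynomial grows by two with each new weight. This paper asks whether that growth is necessary.

Let $A$ be a set of $n$ agents and $O$ a set of $n$ objects. A matrix $U$ gives the utility $U_e$ of each pair $e\in E=A\times O$. An assignment $\pi$ is a set of $n$ disjoint pairs, and $u^\uparrow_1(\pi)\le\dots\le u^\uparrow_n(\pi)$ are their utilities. For weights $w_1\ge\dots\ge w_n\ge0$, the *fair OWA* value of $\pi$ is

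$$\psi_w(u(\pi))=\sum_{i=1}^n w_i\,u_i^\uparrow(\pi).$$

For example, take

$$U=\begin{pmatrix}20&4&7\\7&0&4\\4&3&0\end{pmatrix}.$$

The weights $(1,1,1)$ select the utility vector $(20,4,3)$, and the weights $(1,0,0)$ select $(4,4,4)$. The intermediate weights $(1,1,0)$ select $(7,7,3)$, with value $10$.

This last solution can be found by guessing a threshold $t$ and maximizing $2t-\sum_{e\in\pi}(t-U_e)^+$, where $z^+=\max(z,0)$. For fixed $t$ this is an ordinary assignment problem. The thresholds $0,3,4,7,20$ give the values $0,6,8,10,7$, and the largest of these is the optimum.

In general, one threshold is needed for each *drop* of $w$, that is, each index $\lambda<n$ with $w_\lambda>w_{\lambda+1}$. A threshold can be any of the $n^2$ utilities, so $r$ drops lead to $n^{2r}$ guesses. We show that linear formulations cannot avoid this factor when the drops are far enough apart. For $r\ge2$, no algorithm can improve its exponent without a major advance in satisfiability.

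The following table gives the worst-case bounds. The model and the conditions on $w$ are stated in Section 2 and in the theorems.

| Drops | Formulation size, lower bound (Theorem 1) | Formulation size and running time, upper bound (Proposition 1, Theorem 3) |
|---|---|---|
| $r=1$ | $\Omega(n^4)$ | $O(n^4)$ |
| $r=2$ | $\Omega(n^5)$ | $O(n^6)$ |
| fixed $r\ge3$ | $\Omega(n^{2r})$ | $O(n^{2r+2})$ |

Section 2 reviews earlier work and defines linear formulations. Section 3 proves the lower bounds, and Section 4 presents the algorithm. Section 5 describes the remaining gaps.

## 2 The fair OWA assignment problem with $r$ drops

We consider the following problem for $r\ge1$.

> FAIR OWA ASSIGNMENT WITH $r$ DROPS
> INSTANCE: An $n\times n$ matrix $U$ and a non-negative, non-increasing vector $w$ with $r$ drops.
> TASK: Find an assignment maximizing $\psi_w(u(\pi))$.

The drops $\lambda_1<\dots<\lambda_r$ cut the ranks $1,\dots,n$ into $r+1$ *blocks*. Let $\mu_j$ be the weight on block $j$, and put $\alpha_j=\mu_j-\mu_{j+1}>0$. If $w$ takes $k$ distinct positive values, then $r=k$ when $w_n=0$, and $r=k-1$ otherwise.

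Two classical problems have one drop. The weights $(p,1,\dots,1)$ with $p>1$ give the combined bottleneck and sum criterion of Minoux [16]. The weights $(1,\dots,1,0,\dots,0)$ give the $k$-sum assignment problem, which the method of Gupta and Punnen [10] solves in time $O(n^5)$. Lesca, Minoux and Perny [15] extend that method to obtain their $O(n^{2k+3})$ bound, and ask whether the problem is fixed-parameter tractable in $k$.

Hastings, Oren and Reingold [11] revisit the fair case and also treat weights that are uniform on an interval of ranks. One version of their abstract announces fixed-parameter tractability. By Theorem 2, a running time $f(k)n^{O(1)}$ would decide the satisfiability of polynomial-size branching programs on $v$ variables in time $O(2^{\varepsilon v})$ for every $\varepsilon>0$.

The closest lower bounds that we know concern other problems. Friemel et al. [7] prove W[SAT]-hardness for matchings with a sum of bottleneck costs, using bottlenecks to keep distant choices consistent. Saha et al. [18] reduce weighted 4-clique to partially dynamic shortest paths, and we borrow one of their gadgets. Gajarský, Hliněný and Tiwary [8] rule out formulations of fixed-parameter size for independent sets of a given cardinality.

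The use of thresholds rests on a known identity [10, 17]. For $t\in\mathbb R^r$, put

$$c_e(t)=-\mu_{r+1}U_e+\sum_{j=1}^r\alpha_j(t_j-U_e)^+,\qquad F(\pi,t)=\sum_{j=1}^r\alpha_j\lambda_jt_j-\sum_{e\in\pi}c_e(t).$$

**Lemma 1** *For all $\pi$ and $t$, we have $F(\pi,t)\le\psi_w(u(\pi))$. Equality holds if $t_j=u^\uparrow_{\lambda_j}(\pi)$ for every $j$.*

*Proof* Let $L_\lambda=u_1^\uparrow+\dots+u_\lambda^\uparrow$, so that $\psi_w=\mu_{r+1}L_n+\sum_j\alpha_jL_{\lambda_j}$. For a real number $z$,

$$\lambda z-\sum_{i=1}^n(z-u_i^\uparrow)^+\le\lambda z-\sum_{i=1}^\lambda(z-u_i^\uparrow)=L_\lambda,$$

with equality at $z=u^\uparrow_\lambda$. □

A *ranking* is a linear order $\prec$ on $E$. A matrix $U$ is *compatible* with it if $e\prec e'$ implies $U_e\le U_{e'}$. On compatible matrices, the value of each assignment is a linear function $\langle U,z(\pi)\rangle$ of $U$. We apply the notion of formulation of Braun, Pokutta and Zink [4] to these instances.

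**Definition 1** A *linear formulation* for $(w,\prec)$ consists of a polyhedron $Q$ of any dimension, a point $y^\pi\in Q$ for each assignment $\pi$, and an affine function $f_U$ for each compatible real matrix $U$, such that

$$f_U(y^\pi)=\psi_w(u(\pi))\quad\text{for all }\pi,\qquad\max_{y\in Q}f_U(y)=\max_\pi\psi_w(u(\pi)).$$

Its *size* is the number of inequalities describing $Q$. Equations are not counted.

Every extended formulation of the polytope $\operatorname{conv}\{z(\pi)\}$ is of this kind. The constraints may depend arbitrarily on $w$ and $\prec$, and the objective may depend arbitrarily on $U$. The mixed integer programs obtained from [17] lie outside the model.

**Proposition 1** *If $w$ has $r$ drops, then for every ranking there is a linear formulation of size $n^{2r+2}$.*

*Proof* For each $\tau\in E^r$, introduce a variable $\theta_\tau$ and a non-negative $n\times n$ matrix $x^\tau$ whose row and column sums equal $\theta_\tau$. Require $\sum_\tau\theta_\tau=1$. Writing $U_\tau=(U_{\tau_1},\dots,U_{\tau_r})$, let

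$$f_U=\sum_\tau\Big(\theta_\tau\sum_j\alpha_j\lambda_jU_{\tau_j}-\sum_ec_e(U_\tau)\,x_e^\tau\Big).$$

By Birkhoff's theorem, $Q$ is the convex hull of the points at which one $x^\tau$ is the matrix of an assignment $\pi$ and the others vanish. At such a point, $f_U=F(\pi,U_\tau)$. For $y^\pi$, take the point at which $\tau_j$ is the $\lambda_j$-th pair of $\pi$ in the ranking. Lemma 1 gives both conditions of Definition 1. □

A lower bound requires some condition on $w$. Indeed, for $w=(1,0,\dots,0)$, a simplex indexed by the possible lowest pairs is a formulation of size at most $n^2$. We use the following condition.

**Definition 2** A vector $w$ with $r$ drops is *$b$-spaced* if its first $r$ blocks all have length at least $b$, or if $w_n>0$ and its last $r$ blocks all have length at least $b$.

## 3 Lower bounds

The idea is that each drop can store one of about $n^2$ values, which an assignment can consult several times. We express this through a path problem and reduce that problem to fair OWA assignment. Throughout, $\nu\ge2$ and $[\nu]=\{0,\dots,\nu-1\}$.

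### 3.1 Reduction from synchronized paths

**Definition 3** A *clocked graph* with $r$ clocks is a directed graph without parallel arcs, whose nodes form layers $V_0,\dots,V_\ell$. The layer $V_0$ is a single source and $V_\ell$ is a single sink. Every arc goes from some $V_{i-1}$ to $V_i$, and these arcs form *stage* $i$. Each stage is either *plain*, or belongs to one clock and is then *fine* or *coarse*. We require the following.

1. Every arc $(x,y)$ of a clock stage has a label $h(x,y)\in[\nu^2]$. Within a stage, the label is the sum of a function of $x$ and a function of $y$, both with integer values of absolute value at most $2\nu^2$.
2. The labels of a coarse stage are multiples of $\nu$.
3. Each clock has one distinguished fine stage, its *leader*. Both layers of a leader are copies of $[\nu]$, and its labels are $h(x,y)=\nu x+y$.

A *path* always runs from the source to the sink. For a path $P$, let $t_j$ be the label of its arc in the leader of clock $j$. Let $d_j=\lfloor t_j/\nu\rfloor$, which is the tail of that arc. The *target* of a stage of clock $j$ is $t_j$ if the stage is fine, and $\nu d_j$ if it is coarse. The path is *synchronized* if, in every clock stage, the label of its arc equals the target.

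A *profit function* $p$ gives each arc a value in $[-1,1]$ and vanishes on the leaders. We write $p(P)$ for the total profit of $P$.

Fix a clocked graph $G$ with $r$ clocks, $\ell$ stages and $m$ nodes. Let $n\ge2(r+2)m$, and let $w$ have $r$ drops. For now, suppose that the first $r$ blocks of $w$ have length at least $2\ell$. We construct a matrix $U^p$ for each profit function $p$.

**Agents and objects.** Split every node other than the source and the sink into an entry and an exit, joined by a *node arc*. The resulting graph has $2m-2$ nodes, and its paths have $2\ell-1$ arcs. Each of its nodes except the sink is an agent, and each except the source is an object. Add $n-2m+3$ dummy agents and as many dummy objects.

The *allowed* pairs are the arcs, the loops $(v,v)$ at nodes other than the source and the sink, and one fixed perfect matching of the dummies. The graph is acyclic. Hence an assignment made of allowed pairs consists of a path $P$, the loops at the nodes outside $P$, and the dummy pairs. We denote it by $\pi_P$. It always contains $2(m-\ell-1)$ loops.

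**Groups and ranks.** We divide the allowed pairs into groups and reserve an interval of ranks for each group. Let $n_0$ be the number of plain stages, and $n_j$ the number of stages of clock $j$.

- The node arcs receive ranks $1,\dots,\ell-1$.
- The plain arcs receive the next $n_0$ ranks.
- The arcs of clock $j$ receive ranks $\lambda_j-n_j+2,\dots,\lambda_j+1$.

By the assumption on the blocks, these intervals are disjoint and the first two lie in block 1. The interval of clock $j$ lies in block $j$, except for its last rank, which lies in block $j+1$.

The remaining ranks form at most $r+1$ intervals. Since $\ell<m$, one of them has length at least $(n-2m)/(r+1)\ge2m$. Give the group of loops $2(m-\ell-1)$ consecutive ranks there. Each dummy pair forms its own group and receives one of the ranks still unused.

Thus every $\pi_P$ contains as many pairs from each group as that group has ranks.

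**Offsets.** Number the nodes of $G$ by $\iota(v)\in\{1,\dots,m\}$. Give each arc $e=(x,y)$ of $G$ the tag

$$g(e)=\frac{m\,\iota(x)+\iota(y)}{4m^2}\in(0,\tfrac12].$$

Distinct arcs have distinct tags. Let $\mu=\min_{j\le r}|\mu_j|$, $\alpha=\min_j\alpha_j$ and $C=2\ell+1$. Choose an integer $K$ with

$$K>8m^2/\mu,\qquad \alpha K/4>C\ell\nu^2+2\ell.\tag{1}$$

Each arc of $G$ receives a *level* $\sigma$, a *nominal weight* $\omega$ and an *offset* $\delta$.

| Arc $e$ | $\sigma(e)$ | $\omega(e)$ | $\delta_e$ |
|---|---|---|---|
| plain | $-g(e)$ | $\mu_1$ | $K\sigma(e)+p(e)/\mu_1$ |
| clock $j$, outside the leader | $h(e)-g(e)$ | $\mu_j$ | $K\sigma(e)+p(e)/\mu_j$ |
| leader of clock $j$ | $h(e)$ | $\mu_{j+1}$ | $K\sigma(e)$ |

For a path $P$ of $G$, let $\Lambda(P)$ be the sum, over all clock stages, of the target minus the label of the arc of $P$. Put

$$\Phi(P)=K\sum_{e\in P}\omega(e)\sigma(e)+C\Lambda(P).$$

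Labels, tags and targets are sums of functions of single nodes of $P$, and $\omega(e)$ depends only on the stage of $e$. Hence $\Phi(P)=\sum_v\varphi(v)$, where $v$ runs over the inner nodes of $P$ and $\varphi$ depends on neither $P$ nor $p$. The constant terms of the source and the sink are included in the values on $V_1$.

Give the node arc of $v$ the offset $-\varphi(v)/\mu_1$. Loops and dummy pairs have offset zero.

**Utilities.** Choose an integer $B$ such that all offsets have absolute value less than $B/2$, for every $p$. The *base* of a group is $B$ times its first rank. The utility of an allowed pair is the base of its group plus its offset. All other pairs have utility $-Z$, where $Z$ is a large integer chosen below.

### 3.2 Preliminary results

**Lemma 2** *Let $G$ be a clocked graph with $r$ clocks, $\ell$ stages and $m$ nodes. Let $n\ge2(r+2)m$, and let $w$ be $2\ell$-spaced with $r$ drops. Then there are a ranking $\prec$, a number $\kappa$, an assignment $\pi_P$ for each path $P$, and a compatible matrix $U^p$ for each profit function $p$, such that under $U^p$:*

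*(i) $\psi_w(u(\pi_P))=\kappa+p(P)$ for every synchronized path $P$;*

*(ii) every other assignment has value less than $\kappa-\ell$.*

*Proof* Suppose first that the first $r$ blocks have length at least $2\ell$, and use the construction above.

The groups are ordered by their bases. Within the plain group, or within a clock group, the levels are distinct multiples of $1/(4m^2)$. A profit changes an offset by at most $1/\mu<K/(8m^2)$. So the utilities in these groups are ordered by level, whatever $p$ is. All other utilities are independent of $p$. One ranking is therefore compatible with every $U^p$.

In the sorted utility vector of $\pi_P$, each group occupies its reserved ranks. The bases thus contribute a constant $\kappa$. Node arcs and plain arcs receive weight $\mu_1$. The arcs of clock $j$ receive weight $\mu_j$, except the one of largest offset, which receives $\mu_{j+1}$.

Let $\Delta_j(P)\ge0$ be this largest offset minus the offset of the leader arc of clock $j$ in $P$. The arcs of $G$ then contribute $\sum_{e\in P}\omega(e)\delta_e-\sum_j\alpha_j\Delta_j(P)$ through their offsets, and the node arcs contribute $-\Phi(P)$. Hence

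$$\psi_w(u(\pi_P))=\kappa+p(P)-C\Lambda(P)-\sum_{j=1}^r\alpha_j\Delta_j(P).\tag{2}$$

*Case 1: for some $j$, an arc of clock $j$ in $P$ has label greater than $t_j$.* Its level is at least $t_j+\frac12$, so $\Delta_j(P)\ge K/2-1/\mu\ge K/4$. We have $p(P)\le\ell$ and $|\Lambda(P)|\le\ell\nu^2$. By (1), the value (2) is less than $\kappa-\ell$. Such a path is not synchronized.

*Case 2: for every $j$, all labels of clock $j$ in $P$ are at most $t_j$.* Each leader arc then has the largest level among the arcs of its clock in $P$, so every $\Delta_j(P)$ is zero. A coarse label is a multiple of $\nu$, and is therefore at most $\nu d_j$. Thus every term of $\Lambda(P)$ is a non-negative integer. If $P$ is synchronized, (2) equals $\kappa+p(P)$. Otherwise it is at most $\kappa+\ell-C<\kappa-\ell$.

Allowed utilities have absolute value at most $(n+1)B$. An assignment containing a pair that is not allowed has value at most $w_1(-Z+n(n+1)B)$. Since $w_1>0$, we can choose $Z>(n+1)B$ so that this is less than $\kappa-\ell$.

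Now suppose that $w_n>0$ and that the last $r$ blocks have length at least $2\ell$. The vector $w'_i=-w_{n+1-i}$ is non-increasing, has no zero entry, and has its first $r$ blocks of length at least $2\ell$. Moreover, $\psi_w(-u)=\psi_{w'}(u)$. Apart from the block lengths, our treatment of the allowed pairs used only that $\alpha_j>0$ and $\mu_1,\dots,\mu_r\ne0$. Apply it to $w'$ and negate the allowed utilities. Then give the remaining pairs utility $-Z$ as before. □

**Remark 1** Let $r$ be fixed. Suppose that the weights are integers, that the profits are multiples of $1/R$ for an integer $R$, and that both the weights and $R$ are bounded by a polynomial in $n$. Then $K$, $B$ and $Z$ can be taken polynomially bounded. Multiplying $U^p$ by $4m^2R$ and by the product of the distinct positive weights gives a polynomially bounded integer matrix. This matrix and $\kappa$ can be computed in time $O(n^2)$.

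We next encode cliques by synchronized paths. For $r=1$, the layout and the detour gadget below are adapted from Saha et al. [18].

**Lemma 3** *Let $q=\max(2r,r+3)$. There is a clocked graph with $r$ clocks, at most $11r^2$ stages and at most $22r^2\nu$ nodes, together with a map $P\mapsto x(P)$ from its synchronized paths onto $[\nu]^q$, with the following property. For any functions $\beta_{ii'}:[\nu]^2\to[-1,1]$, where $1\le i<i'\le q$, some profit function satisfies*

$$p(P)=\sum_{i<i'}\beta_{ii'}\big(x_i(P),x_{i'}(P)\big)$$

*for every synchronized path $P$.*

*Proof* It suffices to give each pair $i<i'$ its own stage, other than a leader, in which the arc of a synchronized path determines $(x_i,x_{i'})$. We then put $\beta_{ii'}$ on that stage and zero profit elsewhere. We use three components.

- A *link* is a complete bipartite plain stage.
- A *reading* of clock $j$ is a complete bipartite fine stage between two copies of $[\nu]$. Either all its labels are $\nu x+y$, or all are $\nu y+x$. On a synchronized path, its tail and head are the two base-$\nu$ digits of $t_j$, in whichever order we choose. All our leaders are readings.
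- A *detour* of clock $j$ has three layers $[\nu],[2\nu-1],[\nu]$ and two coarse stages. For all $z,d\in[\nu]$, the first stage has an arc $z\to z+d$ and the second has an arc $z+d\to z$. Both have label $\nu d$, which has the form required by Definition 3. A synchronized path entering at $z$ leaves at $z$, and its first arc determines $(z,d_j)$.

*Case $r=1$.* Take eleven stages. Stage 2 is the leader, stages 4–5 and 7–8 are detours, and stage 10 is a reading with the digits reversed. The other stages are links. The synchronized paths are exactly

$$\text{source},\ d,\ a,\ b,\ b+d,\ b,\ c,\ c+d,\ c,\ a,\ d,\ \text{sink}$$

for $(a,b,c,d)\in[\nu]^4$. Let $x(P)=(a,b,c,d)$. Stages $3,4,6,7,9,10$ determine $(a,b)$, $(b,d)$, $(b,c)$, $(c,d)$, $(c,a)$ and $(a,d)$, respectively.

*Case $r=2$.* Start from the preceding graph. Replace each of the layers $V_2,V_3,V_6,V_{10}$, which hold $a,b,c,d$, by a detour of clock 2. Replace the first link by a link, the leader of clock 2, and another link. There are now 21 stages. Let $x(P)=(a,b,c,d,d_2)$. The new detours supply the four new pairs.

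*Case $r\ge3$.* Here $q=2r$, and $x(P)$ lists the digits of $t_1,\dots,t_r$. For each $i<i'$, form a gadget from a reading with head $x_i$, a link, and a reading with tail $x_{i'}$. The link determines $(x_i,x_{i'})$. Join the source, the $r$ leaders, these gadgets and the sink in series by links. Each vector $t\in[\nu^2]^r$ gives exactly one synchronized path. There are $4r^2-r$ readings, and hence $8r^2-2r+1$ stages.

In all three cases the inner layers have at most $2\nu$ nodes each, so $m\le2\ell\nu\le22r^2\nu$. □

The last ingredient is a counting argument. It adapts the induction of Kaibel and Weltge [12] to an alphabet of size $\nu$. For a tuple $S=(S_1,\dots,S_q)$ of subsets of $[\nu]$ and a vector $x\in[\nu]^q$, let

$$H(S,x)=|\{i:x_i\in S_i\}|.$$

A product $\mathcal A\times\mathcal X$ of a set of tuples and a set of vectors is a *clean rectangle* if it contains no pair with $H=1$.

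**Lemma 4** *At least $(\nu/2)^q$ clean rectangles are needed to cover all pairs with $H=0$.*

*Proof* There are $(\nu2^{\nu-1})^q$ such pairs. We show by induction on $q$ that a clean rectangle contains at most $2^{\nu q}$ of them. This is clear for $q=0$.

Let $\mathcal A\times\mathcal X$ be clean. For $D\subseteq[\nu]$, define

$$\mathcal A_D=\{S':(S',Y)\in\mathcal A\text{ for some }Y\text{ disjoint from }D\},$$
$$\mathcal X_D=\{x':(x',a)\in\mathcal X\text{ for some }a\in D\},$$

where $S'$ and $x'$ have $q-1$ coordinates. Every pair in $\mathcal A_D\times\mathcal X_D$ extends to a pair in $\mathcal A\times\mathcal X$ with the same value of $H$. So $\mathcal A_D\times\mathcal X_D$ is clean.

Consider a pair $((S',Y),(x',a))$ in $\mathcal A\times\mathcal X$ with $H=0$. Let $T=\{b:(x',b)\in\mathcal X\}$, which contains $a$. Since $H(S',x')=0$ and the rectangle is clean, $Y\cap T=\emptyset$. Put

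$$D=\big([\nu]\setminus(Y\cup T)\big)\cup\{a\}.$$

Then $(S',x')\in\mathcal A_D\times\mathcal X_D$. The triple $(D,S',x')$ determines the original pair: $x'$ determines $T$, and then $\{a\}=D\cap T$ and $Y=[\nu]\setminus(D\cup T)$. By induction, there are at most $2^\nu\cdot2^{\nu(q-1)}$ such triples. □

### 3.3 Size of linear formulations

We now apply the factorization argument of Yannakakis [19] to a matrix of the type used by Fiorini et al. [6].

**Theorem 1** *Let $w$ have $r\ge1$ drops and be $22r^2$-spaced, and let $n\ge264r^3$. There is a ranking $\prec$ such that every linear formulation for $(w,\prec)$ has size at least*

$$\left(\frac12\left\lfloor\frac{n}{132r^3}\right\rfloor\right)^{\max(2r,\,r+3)}-1.$$

*Proof* Put $\nu=\lfloor n/(132r^3)\rfloor\ge2$ and $q=\max(2r,r+3)$. The graph of Lemma 3 satisfies $2\ell\le22r^2$ and $2(r+2)m\le132r^3\nu\le n$. So Lemma 2 applies, and we take its ranking. For each $x\in[\nu]^q$, choose a synchronized path $P$ with $x(P)=x$, and write $\pi_x=\pi_P$.

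Fix a tuple $S$, and let $z_i\in\{0,1\}$ indicate whether $x_i\in S_i$. Then

$$(1-H(S,x))^2=\sum_{i<i'}\left(\binom q2^{-1}-\frac{z_i+z_{i'}}{q-1}+2z_iz_{i'}\right).$$

Each summand depends only on $(x_i,x_{i'})$ and has absolute value at most 3. By Lemma 3, some profit function gives every synchronized path $P$ the profit $-\frac13(1-H(S,x(P)))^2$. Let $U^S$ be the corresponding matrix. By Lemma 2, every assignment has value at most $\kappa$ under $U^S$, and $\pi_x$ has value $\kappa-\frac13(1-H(S,x))^2$.

Take a linear formulation with inequalities $s_1(y)\ge0,\dots,s_M(y)\ge0$, and put $s_0=1$. The affine function $\kappa-f_{U^S}$ is non-negative on the nonempty polyhedron $Q$. By Farkas' lemma, it agrees on $Q$ with $\sum_{i=0}^M\eta_i(S)s_i$ for some numbers $\eta_i(S)\ge0$. Evaluating at $y^{\pi_x}$ gives

$$\tfrac13(1-H(S,x))^2=\sum_{i=0}^M\eta_i(S)\,s_i(y^{\pi_x}).$$

All terms on the right are non-negative. Consider the $M+1$ rectangles

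$$\{S:\eta_i(S)>0\}\times\{x:s_i(y^{\pi_x})>0\}.$$

They are clean because the left side vanishes when $H=1$. They cover all pairs with $H=0$ because the left side is then positive. Lemma 4 gives $M+1\ge(\nu/2)^q$. □

For one drop, this matches Proposition 1.

**Corollary 1** *Suppose that $w$ takes exactly two values, and that either both are positive or the larger occurs at least 22 times. Then the smallest linear formulation for the worst ranking has size $\Theta(n^4)$, with absolute constants.*

*Proof* For $n\ge264$, one of the two blocks has length at least 22. Hence $w$ is 22-spaced in either case. Apply Theorem 1 and Proposition 1. □

This covers every positive combination of the minimum and the sum. It also covers the sum of the $\lambda$ smallest utilities for every $22\le\lambda<n$. For comparison, $n^2$ inequalities suffice when $\lambda=1$ or $\lambda=n$.

### 3.4 Consequences for running time

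The same construction gives reductions that apply to arbitrary algorithms.

By a *branching program* we mean a nondeterministic oblivious one. It has layers of states $W_0,\dots,W_T$, a start state in $W_0$ and an accepting state in $W_T$. Step $i$ tests one Boolean variable, and each value of that variable enables a set of transitions from $W_{i-1}$ to $W_i$. The program is satisfiable if some input enables a path from the start state to the accepting state.

Boolean formulas, including CNF formulas of unbounded width, convert to such programs with polynomial overhead. Their use as a source of lower bounds follows Abboud et al. [1].

**Theorem 2** *Fix $r\ge1$ and $c\ge2$. For all large $n$, let $w^{(n)}$ be a vector of polynomially bounded integer weights with $r$ drops, computable in time $O(n^2)$. Suppose that fair OWA assignment with weights $w^{(n)}$ and polynomially bounded integer utilities can be solved in time $O(n^c)$.*

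*(a) If the vectors $w^{(n)}$ are $22r^2$-spaced and $q=\max(2r,r+3)$, then a maximum-weight $q$-clique in a complete $q$-partite graph, with parts of size $\nu$ and polynomially bounded integer edge weights, can be found in time $O(\nu^c)$.*

*(b) If the vectors $w^{(n)}$ are $n^\gamma$-spaced for some fixed $\gamma>0$, then the satisfiability of branching programs with $v$ variables and size $L$ can be decided in time $2^{cv/(2r)}(L+v)^{O(1)}$.*

*Proof* (a) Scale the edge weights into $[-1,1]$ and use them as the functions $\beta_{ii'}$ of Lemma 3. Apply Lemma 2 and Remark 1 with $n=132r^3\nu$. Every synchronized path has profit at least $-\ell$. So an optimal assignment is $\pi_P$ for a synchronized path $P$ of maximum profit, and $x(P)$ is an optimal clique.

(b) After adding fewer than $2r$ unused variables, put $\nu=2^{v/(2r)}$. Divide the variables into $r$ equal sets, and identify the truth assignments of each set with $[\nu^2]$. Begin the clocked graph with the source and $r$ complete leaders, joined by links.

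Suppose that step $i$ tests a variable of set $j$. Create a fine stage of clock $j$ between new copies of $W_{i-1}\times[\nu]$ and $W_i\times[\nu]$. It has an arc $(s,x)\to(s',y)$, with label $\nu x+y$, whenever the truth assignment $\nu x+y$ enables the transition $s\to s'$.

Join consecutive stages of this kind by all plain arcs $(s,y)\to(s,x)$ that preserve the state. Join every head of the last leader to every copy of the start state by a plain arc. Likewise, join the copies of the accepting state to the sink.

A synchronized path with leader labels $t_1,\dots,t_r$ exists exactly when the program accepts that input. The graph has $\ell=2r+2T+1$ stages and $m=O(\nu L)$ nodes. Choose

$$n\ge\max\{2(r+2)m,\ (2\ell)^{1/\gamma}\}\qquad\text{with}\qquad n\le\nu\,(L+v)^{O(1)}.$$

Apply Lemma 2 and Remark 1 with $p=0$. The optimum, before scaling, equals $\kappa$ if the program is satisfiable, and is smaller otherwise. The running time is $O(n^c)$. □

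Part (b) applies, for example, to $r+1$ blocks of nearly equal length with weights $r,r-1,\dots,0$. For $r\ge2$, any exponent $c<2r$ would therefore beat exhaustive search exponentially on polynomial-size branching programs. To our knowledge, no such algorithm is known. The subexponential algorithms recently announced for satisfiability [20] concern CNF formulas of bounded width.

Part (a) shows that the classical problems with one drop are at least as hard as weighted 4-clique. It does not show that time $n^4$ is optimal for them, since algebraic methods now solve weighted 4-clique in time $O(\nu^{4-\varepsilon})$ for some $\varepsilon>0$ [2].

## 4 An $O(n^{2r+2})$ algorithm

Solving one assignment problem for each threshold vector by the Hungarian method takes time $O(n^{2r+3})$. For polynomially bounded integer data, almost-linear-time flow algorithms [5] reduce this to $n^{2r+2+o(1)}$. We obtain $O(n^{2r+2})$ arithmetic operations for arbitrary data by an elementary method.

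The method follows the parametric approach of Karp and Orlin [13] and of Gassner and Klinz [9]. There, a fixed set of edges depends on the parameter. Here that set changes up to $n^2$ times. The trees that we maintain are familiar from transportation polytopes [14] and signature methods [3].

### 4.1 A parametric algorithm

Fix $t_1,\dots,t_{r-1}$, and write $t$ for the last threshold. The costs take the form $c_e(t)=b_e+\alpha_r(t-U_e)^+$.

Add an object $o_0$ that has cost zero for every agent. Consider the minimum-cost transportation problem in which every agent supplies $n+1$ units and each of the $n+1$ objects demands $n$ units. Lemma 5 will show that the support of each vertex of its feasible region is a spanning tree.

For such a tree, choose potentials $y$ so that the reduced costs $\rho_{ao}=c_{ao}-y_a-y_o$ vanish on the tree. Between consecutive utility values, the costs, potentials and reduced costs are affine functions of $t$. The *key* of a pair is the zero of its reduced cost if the slope is negative, and $+\infty$ otherwise.

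To *pivot* on a pair is to add it to the tree and send flow around the resulting cycle until another edge becomes empty.

**Algorithm 1**

Let $z_1<\dots<z_N$ be the distinct utilities. For each $(t_1,\dots,t_{r-1})\in\{z_1,\dots,z_N\}^{r-1}$, perform the following *sweep*.

1. Find an optimal vertex for $t=z_1$.
2. For $i=1,\dots,N$:
   - Root the current tree at $o_0$ and assign each agent its child. Record this assignment $\pi$ with the value $F(\pi,(t_1,\dots,t_{r-1},z_i))$.
   - If $i<N$, compute the potentials and keys for the interval $[z_i,z_{i+1}]$. While the smallest key is less than $z_{i+1}$, move $t$ to that key, pivot on its pair, and update the potentials and keys.

Return the assignment with the largest recorded value.

### 4.2 Correctness and complexity of Algorithm 1

**Lemma 5** *Let $x$ be a vertex of the transportation polytope.*

*(i) Its support is a spanning tree in which every agent has degree two.*

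*(ii) If an edge $e=(a,o)$ is removed from this tree, the component of $a$ contains exactly $x_e$ agents and $x_e$ objects.*

*(iii) If $x$ is optimal, all reduced costs are non-negative. Rooting the tree at $o_0$ and assigning each agent its child then gives a minimum-cost assignment of $O$.*

*Proof* (i) The support is a forest on $2n+1$ nodes, so it has at most $2n$ edges. No edge carries more than $n$ units, so each of the $n$ agents has degree at least two. Both bounds must be tight.

(ii) If the component has $\theta$ agents, it has $2\theta-1$ edges by (i). It therefore has $\theta$ objects. Its net supply $\theta(n+1)-\theta n=\theta$ leaves through $e$.

(iii) By complementary slackness, optimal dual potentials give zero reduced cost on the tree. Since the tree is spanning, this determines all reduced costs, and they are non-negative. Each agent has one child and each object of $O$ has one parent. We obtain an assignment of reduced cost zero, which is optimal. □

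**Lemma 6** *A sweep finds a minimum-cost assignment for each of $t=z_1,\dots,z_N$, using $O(n^4)$ operations in total.*

*Proof* An initial optimal flow is obtained by at most $n(n+1)$ shortest-path augmentations, each costing $O(n^2)$. Cycles in its support have zero cost. Cancelling $O(n^2)$ of them produces an optimal vertex within the same time bound.

The reduced costs stay non-negative until $t$ reaches the smallest key. At that point the entering pair has reduced cost zero, so the current potentials also certify optimality after the pivot. The new support is a forest, so the new flow is a vertex. Costs are continuous at each $z_i$. Thus the current vertex is always optimal, and Lemma 5(iii) gives the required assignments.

We next bound the cost of one pivot. Suppose that the entering pair $e=(a,o)$ receives flow $\theta$. By Lemma 5(ii), $\theta$ is a positive integer, and the component of $a$ in the new tree minus $e$ has $\theta$ agents and $\theta$ objects. Add the affine function $\rho_e$ to the potentials of these agents, and subtract it from those of these objects. This gives the potentials of the new tree. Only $\theta$ rows and $\theta$ columns of the matrix of keys change.

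Store the keys in a quadtree, in which each cell holds the minimum over its subcells and the position of that minimum. A row or column meets $O(n+n/2+n/4+\cdots)=O(n)$ cells. The cycle and the component are found in $O(n)$ operations. The pivot therefore costs $O(\theta n)$.

It remains to bound the sum of the values $\theta$. While processing $[z_i,z_{i+1}]$, call a pair $e\in E$ *active* if $U_e\le z_i$. Active pairs have cost slope $\alpha_r$, and all other pairs have slope zero. Let $X\ge0$ be the total flow on active pairs.

Sending one unit around the cycle of an entering pair changes $X$ by the slope of its reduced cost divided by $\alpha_r$. This is a negative integer. Hence a pivot decreases $X$ by at least $\theta$.

Before any pair is active, $X=0$. The quantity $X$ increases only when a pair becomes active, and then by at most $n$. Each of the $n^2$ pairs becomes active at most once. So the values $\theta$ sum to at most $n^3$, and all pivots together cost $O(n^4)$. This also proves termination when several keys coincide.

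Finally, recording a solution and rebuilding the potentials, keys and quadtree costs $O(n^2)$ at each of the $N\le n^2$ utility values. □

**Theorem 3** *For any non-negative, non-increasing weight vector with $r\ge1$ drops, Algorithm 1 returns an optimal assignment using $O(n^{2r+2})$ arithmetic operations and comparisons.*

*Proof* There are at most $n^{2r-2}$ sweeps. Preparing the numbers $b_e$ for a sweep costs $O(rn^2)$, so Lemma 6 gives the time bound. It also shows that the largest recorded value is the maximum of $F(\pi,t)$ over all assignments and all $t\in\{z_1,\dots,z_N\}^r$. By Lemma 1, this maximum is the optimal OWA value, and the assignment recorded with it is optimal. □

Each potential is an alternating sum of at most $2n$ costs, and each key is a ratio of the coefficients of a reduced cost. The algorithm is therefore strongly polynomial for fixed $r$. With $k$ distinct positive weights, it runs in time $O(n^{2k+2})$, and in time $O(n^{2k})$ if $w_n>0$ and $k\ge2$.

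## 5 Conclusion

The exponent $2k+3$ of Lesca, Minoux and Perny can be lowered to $2k+2$. For linear formulations in the sense of Definition 1, the worst-case exponent cannot fall below $2k$, and it is exactly four for the classical criteria of Corollary 1. For arbitrary algorithms and $k\ge2$, an exponent below $2k$ would give exponentially faster satisfiability algorithms for branching programs.

Our bounds on formulation size still differ by a factor $n$ for two drops, and by a factor $n^2$ for three or more. Closing these gaps is an open problem. It would also be useful to understand weights with very short blocks, such as $(r,r-1,\dots,1,0,\dots,0)$, to which our construction does not apply.
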